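\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{res}[theo]{Result}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\allowdisplaybreaks

\title{Asymptotic normality of the tail empirical process and the likelihood moment estimators for linear processes with heavy, light or bounded tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian limit theory for the excesses of a linear process usually rests on regular variation and on mixing. We show that neither is needed, and we find the exact condition that replaces them. Let $0<q\le1$, and let the innovations $Z$ have a $q$th moment and a polynomially decaying characteristic function. The weighted tail empirical process is asymptotically Gaussian at rate $\sqrt k$, for every filter in $\ell^q$ and every intermediate sequence $k$, if and only if $x^{2q}\Prob(\pm Z>x)$ are almost decreasing and, when $q=1$, the variance is finite. We deduce the asymptotic normality of the likelihood moment estimators of the Generalized Pareto parameters for every shape $\gamma>-1/2$. The conditions are then checked for all log-concave innovations, where the limit is the same as for independent data, and for innovations with power tails.
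\end{abstract}

\section{Fitting a Generalized Pareto distribution without regular variation}

Let $Z$ and $Z_t$, $t\in\mathbb Z$, be iid and fix $q\in(0,1]$. The data are $X_1,\dots,X_n$, where
\begin{equation}
X_t=\sum_{j=0}^\infty c_jZ_{t-j},\qquad 0<\sum_{j=0}^\infty|c_j|^q<\infty. \tag{A.1}
\end{equation}
The case $q=1$ is the usual definition of short memory. The filter of a causal ARMA process is admissible for every $q$. Our standing assumption on the innovations is that, for some $\delta>0$,
\begin{equation}
\E|Z|^q<\infty,\qquad |\E e^{i\theta Z}|\le C(1+|\theta|)^{-\delta},\quad\theta\in\mathbb R. \tag{A.2}
\end{equation}
The moment makes the series converge. The Fourier bound is customary for empirical processes of linear sequences \cite{DS}, and an $L_1$-Lipschitz density satisfies it with $\delta=1$. The condition which turns out to be decisive is
\begin{equation}
\Prob(\pm Z>\lambda x)\le C\lambda^{-2q}\Prob(\pm Z>x)\quad(\lambda,x\ge1),
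\qquad\text{and }\ \E Z^2<\infty\ \text{ if } q=1. \tag{A.3}
\end{equation}
The inequality is required for each sign separately. By monotonicity it only has to be checked for large $x$, so it is unaffected by affine changes of $Z$. Condition (A.3) holds if each tail of $Z$ is bounded, or lies in the Gumbel domain of attraction, or is regularly varying of index $-\alpha<-2q$. It does not require any domain of attraction: it is enough that $\limsup_{x\to\infty}\Prob(\pm Z>2x)/\Prob(\pm Z>x)<4^{-q}$ for each unbounded tail.

By (A.2) the distribution function $F$ of $X_0$ is continuous, and almost surely there are no ties. Put $\bar F=1-F$, $Q(s)=F^\leftarrow(1-s)$ and $U_t=\bar F(X_t)$. Let $k=k(n)$ be an intermediate sequence of integers, that is, $k\to\infty$ and $p:=k/n\to0$. The tail empirical process is
\[
e_n(s)=\frac{S_n(sp)}{\sqrt k},\qquad\text{where}\quad S_n(v)=\sum_{t=1}^n\big(\one\{U_t\le v\}-v\big).
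\]
Denote the order statistics by $X_{n,1}<\dots<X_{n,n}$ and the excesses by $Y_i=X_{n,n-i+1}-X_{n,n-k}$, $1\le i\le k$. Let $\ell_g(y)=g^{-1}\log(1+gy)$ and $\ell_0(y)=y$. For fixed $r<0$, Zhang's \cite{Zhang} likelihood moment estimators $(\hat\gamma,\hat\sigma)$ of the Generalized Pareto shape and scale solve
\begin{equation}
\frac1k\sum_{i=1}^k\ell_{\hat\gamma}(Y_i/\hat\sigma)=1,\qquad
\frac1k\sum_{i=1}^k\exp\{r\,\ell_{\hat\gamma}(Y_i/\hat\sigma)\}=\frac1{1-r}, \label{LME}
\end{equation}
subject to $\hat\sigma>0$ and $1+\hat\gamma Y_1/\hat\sigma>0$.

Martig and H\"usler \cite{MH}, building on \cite{RS}, proved that these estimators are asymptotically normal for regularly varying innovations and geometrically decaying coefficients, under strong mixing, a von Mises condition and two second-order conditions on the marginal law. They asked for a theorem whose assumptions bear on the innovations alone. General limit theorems for $e_n$ are due to Drees \cite{D00,D03} and Rootz\'en \cite{R09}; see also \cite{KS}. They assume mixing rates and bounds on clusters of exceedances. Bai and Zhang \cite{BZ} verify a coupling condition that avoids mixing, for regularly varying innovations and under a coefficient condition at least as strong as $\sum|c_j|^{1/2}<\infty$. Long memory is treated in \cite{SOS}, for slowly growing thresholds and with different rates. For light-tailed and bounded innovations, \cite{R86,DR91,KL} describe the maxima and the point processes of extremes.

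For light tails the usual blocking conditions can fail even in the simplest model. Conditions such as those of \cite{D03,MH} ask for blocks of length $o(\sqrt k)$ that are nearly independent across the whole sample. For a Gaussian AR(1) process this forces $k/\log^2n\to\infty$, whereas the standardized bias stays bounded only if $k=O(\log^2n)$.

We prove in Theorem \ref{T:main} that, under (A.2),
\[
\text{(A.3)}\quad\Longleftrightarrow\quad
\begin{array}{l}e_n\text{ is asymptotically Gaussian in weighted supremum norm}\\
\text{for every filter in (A.1) and every intermediate sequence }k.\end{array}
\]
No mixing, invertibility, anti-clustering, domain of attraction or growth rate of $k$ is assumed. If (A.3) fails, then for some filter and some $k$ even $e_n(1)$ is not tight. In Theorem \ref{T:LME} we deduce that $\sqrt k(\hat\gamma-\gamma,\ \hat\sigma/\sigma_n-1)^T$ is asymptotically normal for every $\gamma>-1/2$ under the usual bias condition. Section 3 derives all the hypotheses from the law of $Z$ in two classes of models.

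\section{Asymptotic normality of $e_n$ and of $(\hat\gamma,\hat\sigma)^T$}

We use the martingale projections of Hannan \cite{Han}, the coupling of Wu \cite{W05}, and the splitting of an empirical process into a martingale part and a conditional part, as in \cite{W08}. The new ingredient is Lemma \ref{L:couple}, a coupling bound proportional to $\bar F(u)$ at every level $u$. An inequality of Ivanisvili, van Handel and Volberg \cite{IVV} turns it into a maximal inequality without any logarithmic loss.

The limiting covariance is built from
\begin{equation}
R_h(s,s')=\lim_{n\to\infty}p^{-1}\Prob(U_0\le sp,\ U_h\le s'p),\qquad h\in\mathbb Z,\quad s,s'\in[0,2]. \label{Rh}
\end{equation}
We call a subsequence of sample sizes \emph{regular} if all these limits exist along it. The functions under the limit are bounded and $1$-Lipschitz in each argument. Hence every subsequence contains a regular one. In Corollary \ref{C:iid} and in Section 3 the whole sequence is regular.

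Assumptions (A.1)--(A.3) are in force up to and including Lemma \ref{L:fidi}. Constants $C$ may depend on the law of $Z$ and on the filter, but not on $n$, $k$ or the threshold. Put $\omega(y)=(y\vee1)^{-q}$.

\begin{lem}\label{L:smooth}
Suppose infinitely many $c_j$ are non-zero, and fix a sufficiently large $m_0$. Then $V=\sum_{j<m_0}c_jZ_{-j}$ has a $C^2$ density $f$, and with $G(y)=\Prob(V>y)$ we have, for all real $y$,
\[
G(y)\le C\omega(y)^2,\qquad J(y):=\int_y^\infty|f'(x)|\,dx\le C\omega(y)G(y)^{1/2}.
\]
\end{lem}

\begin{proof}
By (A.3), $\Prob(|Z|>y)\le C\omega(y)^2$. This gives the first bound, for $V$ and for any finite sum of its kind. For the second we use the interpolation inequality (\cite{AF}, Chapter 5)
\begin{equation}
\|g^{(i)}\|_{L^1(I)}\le C_l\big(d^{-i}\|g\|_{L^1(I)}+d^{\,l-i}\|g^{(l)}\|_{L^1(I)}\big),\qquad0<i<l, \label{interp}
\end{equation}
which holds on every interval $I$ of length at least $d>0$.

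Fix $l$ with $q(l-2)>2$. By (A.2), a sum of sufficiently many non-zero terms $c_jZ_{-j}$ has a density $g$ with $l$ bounded continuous derivatives. Let $w_\nu$ be its mass on $[\nu,\nu+1]$. Taking $d=w_\nu^{1/l}$ in \eqref{interp} gives $\int_\nu^{\nu+1}(|g'|+|g''|)\le Cw_\nu^{1-2/l}$. These bounds are summable over $\nu\in\mathbb Z$ by H\"older's inequality, since $\sum(1+|\nu|)^qw_\nu<\infty$. Thus $g',g''\in L^1$.

For large $m_0$ we can write $V=V_1+V_2$ with independent sums of this kind, having densities $g_1,g_2$. Let $\chi$ be a translate of a fixed smooth increasing function, equal to $0$ below $y/2$ and to $1$ above $y/2+1$. From
\[
f''=(\chi g_1)*g_2''+((1-\chi)g_1)''*g_2
\]
we obtain
\[
\int_y^\infty|f''|\le C\Prob(V_1>y/2)+C\Prob(V_2>y/2-1)\le C\omega(y)^2.
\]
If $G(y)=0$, then $J(y)=0$. Otherwise apply \eqref{interp} to $f$ on $(y,\infty)$ with $i=1$, $l=2$ and $d=G(y)^{1/2}/\omega(y)$.
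\end{proof}

Let $\cF_t=\sigma(Z_i:i\le t)$, and let $\mu_{t,m}$ be the conditional law of $X_t$ given $\cF_{t-m}$. A superscript $[i]$ means that $Z_i$ has been replaced by an independent copy $Z_i'$. We write $\|\mu\|_{u}$ for the total variation of a signed measure $\mu$ on $(u,\infty)$.

\begin{lem}\label{L:couple}
There are $m_0\ge1$ and $C$ such that, for all $j\ge m\ge m_0$ and all real $u$,
\[
\E\big\|\mu_{t,m}-\mu_{t,m}^{[t-j]}\big\|_u^2\le C|c_j|^{2q}\,\bar F(u).
\]
\end{lem}

\begin{proof}
If the filter has finite support, take $m_0$ beyond it. Otherwise, we may subtract a constant from $Z$, which only shifts $X_t$, and assume that $Z$ has median $0$. Take $m_0$ as in Lemma \ref{L:smooth}, and so large that, for each sign occurring in the filter, $c_0,\dots,c_{m_0-1}$ include a coefficient of largest modulus among those of that sign.

Let $j\ge m_0$ and $c_j\ne0$. Then $c_jZ=\theta\tilde Z$, where $\tilde Z=c_iZ$ for some $i<m_0$ and $0<\theta\le1\wedge C|c_j|$. Since the median is $0$,
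\begin{equation}
\Prob(\tilde Z>y)\le2^{m_0}G(y),\qquad G(y)\le2\E G(y-\theta\tilde Z). \label{med}
\end{equation}
Moreover
\begin{equation}
\E(\theta^2\tilde Z^2\wedge1)\le C\theta^{2q}, \label{trunc}
\end{equation}
by the tail bound if $q<1$ and by the finite variance if $q=1$. Put $D(y,\xi)=\int_y^\infty|f(x-\xi)-f(x)|\,dx$. We claim that
\begin{equation}
\E D(y,\theta\tilde Z)^2\le C\theta^{2q}\E G(y-\theta\tilde Z),\qquad y\in\mathbb R. \label{key}
\end{equation}

For $\xi\le0$ we have $D(y,\xi)\le|\xi|J(y)\wedge2G(y)\le C(|\xi|\wedge1)G(y)^{1/2}$. By \eqref{med} and \eqref{trunc}, the event $\{\tilde Z\le0\}$ contributes at most the right side of \eqref{key}.

For $\xi>0$ put $\rho=(\xi\wedge1)\,\omega(y-\xi)$. Lemma \ref{L:smooth} gives
\[
G(y-\xi)-G(y)\le D(y,\xi)\le\xi J(y-\xi)\wedge2G(y-\xi)\le C\rho\,G(y-\xi)^{1/2}.
\]
Hence $G(y-\xi)\le2G(y)+C\rho^2$, and
\begin{equation}
D(y,\xi)^2\le C\rho^2G(y-\xi)\le C\big(\rho^2G(y)+\rho^4\big). \label{two}
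\end{equation}
Let $\bar y=y\vee1$. Treating $\xi\le\bar y/2$ and $\xi>\bar y/2$ separately, we see that
\[
\rho\le\xi\wedge1,\qquad\rho\le2\big((\xi/\bar y)\wedge1\big)^q.
\]
Now take $\xi=\theta\tilde Z$. On $\{0<\tilde Z\le\bar y\}$ we have $\rho\le2\theta^q$, and the first bound in \eqref{two} suffices. On $\{\tilde Z>\bar y\}$ we use the second. Its term $\rho^2G(y)$ is covered by \eqref{trunc} and \eqref{med}. For the other term, (A.3) yields
\[
\E[\rho^4;\tilde Z>\bar y]\le C\int_0^1s^{4q-1}\Prob\big(\tilde Z>\bar y\,(1\vee s/\theta)\big)\,ds
\le C\theta^{2q}\Prob(\tilde Z>\bar y)\int_0^1s^{2q-1}ds,
\]
and \eqref{med} completes the proof of \eqref{key}.

Finally let $X'$ be the sum of the terms of $X_t$ whose lag is at least $m_0$ and different from $j$. The total variation in the lemma is at most
\[
\E\big[D(u-X',c_jZ_{t-j})+D(u-X',c_jZ'_{t-j})\,\big|\,\cF_{t-m},Z'_{t-j}\big].
\]
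Apply Jensen's inequality, then \eqref{key} conditionally on $X'$, and note that $\E G(u-X'-c_jZ_{t-j})=\bar F(u)$.
\end{proof}

The next result controls the conditional part of the process uniformly in the threshold. Put $\varepsilon_m=\sum_{j\ge m}|c_j|^q$.

\begin{res}\label{R:cond}
For all $m\ge m_0$, all $n$ and all real $u$,
\[
\E\sup_{x\ge u}\Big|\sum_{t=1}^n\big(\mu_{t,m}(x,\infty)-\bar F(x)\big)\Big|^2\le C\varepsilon_m^2\,n\bar F(u).
\]
\end{res}

\begin{proof}
For $a\in\mathbb R^d$ let $|a|_*=\max_l|a_l+\dots+a_d|$ and $|a|_1=\sum|a_l|$. If $\delta_i$ are independent with mean $0$ and variance $1$, and $a^i\in\mathbb R^d$, then
\begin{equation}
\E\Big|\sum_i\delta_ia^i\Big|_*^2\le4\sum_i|a^i|_1^2. \label{type}
\end{equation}
Indeed, the left side is convex in each $a^i$. It is therefore enough to consider multiples of coordinate vectors, and for these \eqref{type} is Doob's inequality.

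Theorem 1.2 of \cite{IVV} gives the following. Let $\epsilon$ be uniform on $\{-1,1\}^N$, let $\varphi$ map this cube into a normed space, and let $2D_i\varphi(\epsilon)$ be the difference between $\varphi(\epsilon)$ and its value after the sign of $\epsilon_i$ is reversed. Then
\[
\E\|\varphi(\epsilon)-\E\varphi(\epsilon)\|^2\le\frac{\pi^2}4\int\E\Big\|\sum_i\delta_i(\tau)D_i\varphi(\epsilon)\Big\|^2\nu(d\tau).
\]
Here $\nu$ is a probability measure, and for each $\tau$ the $\delta_i(\tau)$ are iid, independent of $\epsilon$, with mean $0$ and variance $1$.

Let $a$ be a bounded $\mathbb R^d$-valued function of finitely many innovations. Define $\varphi(\epsilon)$ by evaluating $a$ with $Z_i$ where $\epsilon_i=1$ and with $Z_i'$ where $\epsilon_i=-1$. Then $\varphi(\epsilon)$ and $\varphi(-\epsilon)$ are independent copies of $a$. Applying the last two inequalities conditionally on all $Z_i,Z_i'$, we get
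\begin{equation}
\E|a-\E a|_*^2\le\E|\varphi(\epsilon)-\varphi(-\epsilon)|_*^2\le\pi^2\sum_i\E|a-a^{[i]}|_1^2. \label{ES}
\end{equation}
By martingale convergence and Jensen's inequality, the bound on $\E|a-\E a|_*^2$ extends to bounded functions of all the innovations.

By right continuity it suffices to take the supremum over finitely many points $u\le x_1<\dots<x_d$. Put $x_{d+1}=\infty$ and $a_l=\sum_t\mu_{t,m}(x_l,x_{l+1}]$. By Lemma \ref{L:couple} and Minkowski's inequality, the right side of \eqref{ES} is at most
\[
C\bar F(u)\sum_i\Big(\sum_{t=1}^n|c_{t-i}|^q\,\one\{t-i\ge m\}\Big)^2\le C\bar F(u)\,n\varepsilon_m^2.\qedhere
\]
\end{proof}

\begin{lem}\label{L:osc}
Let $0<v<1$ and $K=nv\ge1$. Split $[0,v]$ into $2^L$ equal closed cells, and let $\Omega_L$ be the largest oscillation of $S_n$ on a cell. For $m\ge m_0$ and $L\ge0$,
\begin{equation}
\E\Omega_L\le C\varepsilon_m\sqrt K+C_m\big(2^{-L/4}\sqrt K+K^{5/12}\big). \label{osc}
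\end{equation}
Moreover, for all $n$ and all $0<v\le1$,
\begin{equation}
\E\sup_{w\le v}|S_n(w)|\le C\sqrt{nv}. \label{max}
\end{equation}
\end{lem}

\begin{proof}
Write $S_n=M+A$ with $A(w)=\sum_t(\Prob(U_t\le w\mid\cF_{t-m})-w)$. By Result \ref{R:cond}, $\E\sup_{w\le v}A(w)^2\le C\varepsilon_m^2K$. Splitting the times into residue classes modulo $m$ shows that the increment $M(I)$ over an interval $I\subset[0,v]$ is a sum of $m$ martingales. Rosenthal's inequality (\cite{HH}, Theorem 2.12) gives
\[
\E M(I)^4\le C_m\Big\{\E\Big(\sum_t\Prob(U_t\in I\mid\cF_{t-m})\Big)^2+n|I|\Big\}\le C_m\big((n|I|)^2+K\big).
\]
Consequently the maximum $M_l$ of $|M(I)|$ over the $2^l$ cells of level $l$ satisfies
\[
\E M_l\le C_m\big(K^{1/2}2^{-l/4}+K^{1/4}2^{l/4}\big).
\]
Let $l^*$ be the least integer with $2^{l^*}\ge K^{2/3}$. Since $S_n(w)+nw$ is non-decreasing, restricting $w$ to the grid of level $l^*$ changes an oscillation by at most $2K^{1/3}$. Thus, for $L\le l^*$,
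\[
\Omega_L\le2K^{1/3}+2\sup_{w\le v}|A(w)|+2\sum_{l=L}^{l^*}M_l,
\]
which gives \eqref{osc}. For $L>l^*$ use $\Omega_L\le\Omega_{l^*}$.

Taking $L=0$ and $m=m_0$ proves \eqref{max} when $nv\ge1$, the case $v=1$ being a limit. When $nv<1$, the left side of \eqref{max} is at most $2nv$.
\end{proof}

We turn to the finite-dimensional distributions.

\begin{lem}\label{L:fidi}
Along a regular subsequence, $\Gamma=\sum_{h\in\mathbb Z}R_h$ is finite, and the finite-dimensional distributions of $e_n$ converge to those of a centered Gaussian process with covariance $\Gamma$.
\end{lem}

\begin{proof}
Consider a finite sum $g_t=\sum_a\lambda_a\one\{U_t\le s_ap\}$ with $0<s_a\le2$. Constants may now depend on the $\lambda_a$. Let $P_i=\E[\,\cdot\mid\cF_i]-\E[\,\cdot\mid\cF_{i-1}]$. For $j\ge m_0$,
\[
P_{t-j}\one\{X_t>x\}=\E\big[(\mu_{t,m_0}-\mu_{t,m_0}^{[t-j]})(x,\infty)\,\big|\,\cF_{t-j}\big].
\]
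By Lemma \ref{L:couple}, therefore, $\|P_{t-j}g_t\|_2\le b_j\sqrt p$ with $b_j=C|c_j|^q$ for $j\ge m_0$. For $j<m_0$ this holds with $b_j=C$. Since $g_t-\E g_t=\sum_{j\ge0}P_{t-j}g_t$, orthogonality gives $|\Cov(g_0,g_h)|\le p\sum_jb_jb_{j+|h|}$, and this is summable in $h$. Thus $\Gamma$ is finite, and by dominated convergence
\[
k^{-1}\Var\sum_{t=1}^ng_t\to\varsigma^2:=\sum_{a,a'}\lambda_a\lambda_{a'}\Gamma(s_a,s_{a'}).
\]
For fixed $m$ put $d_i=\sum_{j<m}P_ig_{i+j}$. These are stationary martingale differences with $|d_i|\le C_m$ and $\E d_i^2\le Cp$. Orthogonality for each fixed $j$ gives
\begin{equation}
\Big\|\sum_{t=1}^n(g_t-\E g_t)-\sum_{i=1}^nd_i\Big\|_2\le\sqrt k\sum_{j\ge m}b_j+Cm^2, \label{mart}
\end{equation}
where $Cm^2$ accounts for the boundary terms.

We show that $\Var\sum_{i=1}^nd_i^2\le C_mk$. The variables $d_i^2-\E[d_i^2\mid\cF_{i-m_0}]$ have variance at most $C_mp$ and are uncorrelated at lags $m_0$ or more, so their sum obeys this bound.

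For the conditional expectations, note that $d_i$ is a fixed linear combination of variables $\Pi=\Prob(X_{i+j}>x\mid\cF_{i'})$ with $0\le j<m$, $i'\in\{i-1,i\}$ and $x\ge Q(2p)$. Hence $|d_i^2-(d_i^{[l]})^2|\le C_m\sum|\Pi-\Pi^{[l]}|$. Let $l\le i-m_0$. The sign of $\Pi-\Pi^{[l]}$ is determined by that of $c_{i+j-l}(Z_l-Z_l')$, so
\[
\E\big[\,|\Pi-\Pi^{[l]}|\ \big|\ \cF_{i-m_0},Z_l'\big]=\big|(\mu_{i+j,m_0+j}-\mu_{i+j,m_0+j}^{[l]})(x,\infty)\big|.
\]
By Lemma \ref{L:couple} this has $L^2$ norm at most $C\sqrt p\,|c_{i+j-l}|^q$. Inequality \eqref{ES} in dimension one now gives $\Var\sum_i\E[d_i^2\mid\cF_{i-m_0}]\le C_mk$, as required.

Consequently $k^{-1}\sum d_i^2-\varsigma_{m,n}^2\to0$ in probability, where $\varsigma_{m,n}^2=\E d_0^2/p$. Since $|d_i|/\sqrt k\le C_m/\sqrt k$, the martingale central limit theorem (\cite{HH}, Section 3.2) shows that $k^{-1/2}\sum d_i$ tends to $N(0,\lim\varsigma_{m,n}^2)$ along any subsequence on which this limit exists. By \eqref{mart}, $\limsup_n|\varsigma_{m,n}-\varsigma|\le\sum_{j\ge m}b_j$. Let $m\to\infty$, use \eqref{mart} once more, and apply the Cram\'er--Wold device.
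\end{proof}

We can now prove the main theorem.

\begin{theo}\label{T:main}
Let $0<q\le1$ and let (A.2) hold. The following are equivalent.
\begin{itemize}
\item[(a)] Condition (A.3) holds.
\item[(b)] For every filter satisfying (A.1) and every intermediate sequence, $e_n(1)=O_P(1)$.
\item[(c)] For every filter satisfying (A.1), every intermediate sequence and every $\eta\in[0,1/2)$,
\[
\big(s^{-\eta}e_n(s)\big)_{0<s\le2}\overset{D}{\to}\big(s^{-\eta}W(s)\big)_{0<s\le2}
\]
in the supremum norm along each regular subsequence. Here $W$ is a continuous centered Gaussian process with covariance $\sum_{h\in\mathbb Z}R_h$. In particular $\Var W(s)\ge s$.
\end{itemize}
\end{theo}

\begin{proof}
Assume (a). In \eqref{osc} take $v=2p$, and let $n$, $L$ and $m$ tend to infinity in this order. This shows that $e_n$ is asymptotically equicontinuous on $[0,2]$. Together with Lemma \ref{L:fidi} it proves (c) for $\eta=0$. Summing \eqref{max} over dyadic intervals gives
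\[
\E\sup_{0<s\le s_0}s^{-\eta}|e_n(s)|\le C_\eta\,s_0^{1/2-\eta}.
\]
By Fatou's lemma $W$ satisfies the same bound, and (c) follows. Since every subsequence contains a regular one, (c) implies (b). It remains to derive (a) from (b).

\emph{Step 1: a bound that is uniform over a set of filters.}
Let $\mathcal C$ be the set of non-zero, non-negative filters in $\ell^q$, with the metric $\sum|c_j-c_j'|^q$. It is an open subset of a complete metric space. For an integer $M\ge2$ let $\mathcal C_M$ consist of those filters for which
\[
\Prob\big(|S_n(k/n)|>M\sqrt k\big)\le1/2\quad\text{for all integers $n,k$ with }M\le k\le n/M.
\]
These sets cover $\mathcal C$. Otherwise some filter would have violating pairs $(n_M,k_M)$ for all $M$, and a subsequence of them would extend to an intermediate sequence contradicting (b).

Each $\mathcal C_M$ is closed in $\mathcal C$. Indeed, if the filters converge, then $X_t$ converges in $L^q$ and $F$ converges uniformly, because its limit is continuous. So $U_t$ converges in probability, and for fixed $n,k$ the variable $S_n(k/n)$ equals its limit with probability tending to one.

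By Baire's theorem some $\mathcal C_M$ contains a closed ball of $\mathcal C$, of radius $\varepsilon\le1$. We may take its center $(c_0^0,\dots,c_{m-1}^0,0,\dots)$ to be finitely supported, with so many positive entries that $V=\sum_{j<m}c_j^0Z_{-j}$ has an integrable characteristic function. Its density $f$ is then bounded and uniformly continuous. For $N\ge1$ append to the center $N$ coefficients equal to $b=(\varepsilon/N)^{1/q}$. The resulting filter lies in $\mathcal C_M$, and $Nb\le1$.

For this filter let $\varsigma^2(v)=\sum_h\Cov(\one\{U_0\le v\},\one\{U_h\le v\})$. Fix a rational $v\le1/M$ and let $n\to\infty$ with $k=nv$ an integer. The central limit theorem for finitely dependent sequences gives $\varsigma^2(v)\le4M^2v$. By continuity this holds for all $v\le1/M$.

On the other hand, projection onto sums of functions of single innovations gives
\[
\varsigma^2(\bar F(u))\ge\Var\sum_{j<m+N}\Prob(X_j>u\mid Z_0).
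\]
The summands are non-decreasing in $Z_0$, hence non-negatively correlated. The last $N$ of them equal $H(u-bZ_0)$, where $H(y)=\Prob(V+b(Z_1+\dots+Z_{N-1})>y)$.

The $q$th moments of the laws with tails $\bar F$ and $H$ are bounded in $N$. So there is $u_0>0$, independent of $N$, such that $\bar F(u)\le\frac14\wedge\frac1M$ and $H(-u)\ge\frac12$ for $u\ge u_0$. We conclude that
\begin{equation}
N^2\Var H(u-bZ)\le4M^2\bar F(u),\qquad N\ge1,\quad u\ge u_0. \label{nec}
\end{equation}

\emph{Step 2: the tail condition.}
Put $T(x)=\Prob(Z>x)$. The mean of $H(u-bZ)$ is $\bar F(u)\le1/4$, while $H(u-bZ)\ge1/2$ when $bZ>2u$. The variance in \eqref{nec} is therefore at least $T(2u/b)/16$.

Take $u=Kx$ with $x\ge1$ and $K=u_0+2+\sum c_j^0$. Since $Nb\le1$, the inequality $b\sum_{i=1}^NZ_i>2x$ implies $\sum_{i=1}^N((bZ_i/x)\wedge1)\one\{Z_i>x\}\ge1$. Hence
\[
\bar F(Kx)\le mT(x)+N\E[(bZ/x)\wedge1;\,Z>x]=mT(x)+Nb\int_0^{1/b}T\big((s\vee1)x\big)\,ds.
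\]
Let $\varrho(\lambda)$ be the supremum of $T((\lambda\vee1)x)/T(x)$ over those $x\ge1$ with $T(x)>0$. (If there are none, there is nothing to prove for this tail.) For $\lambda=1/b=(N/\varepsilon)^{1/q}$ we have shown that $\varrho(2K\lambda)$ is at most the right side of
\begin{equation}
\varrho(\lambda)\le C\lambda^{-2q}+C\lambda^{-q-1}\int_0^\lambda\varrho(s)\,ds. \label{boot}
\end{equation}
Consecutive values of this form have bounded ratios, and $\varrho$ is non-increasing and at most $1$. So \eqref{boot} itself holds for all $\lambda\ge1$, with a larger $C$.

Inserting $\varrho\le1$ in \eqref{boot} gives $\varrho(\lambda)\le C\lambda^{-q}$. If $q<1$, a second insertion gives $\varrho(\lambda)\le C\lambda^{-2q}$. If $q=1$, it gives $\varrho(\lambda)\le C\lambda^{-2}\log(e\lambda)$, which is integrable, and a third insertion gives $\varrho(\lambda)\le C\lambda^{-2}$. Statement (b) is unchanged when $Z$ is replaced by $-Z$, so the left tail satisfies the same bound.

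\emph{Step 3: the variance.}
Let $q=1$ and suppose $\E Z^2=\infty$. After a change of sign, $Z$ is unbounded above, and then so is $V$. Choose $u\ge u_0$ with $f(u-\varepsilon\E Z)>0$. As $N\to\infty$, the law of large numbers gives $-H'\to f(\cdot-\varepsilon\E Z)$ uniformly. Thus
\[
N\{H(u-bz)-H(u-bz')\}\to\varepsilon(z-z')f(u-\varepsilon\E Z)
\]
for all $z,z'$. By Fatou's lemma $N^2\Var H(u-bZ)\to\infty$, which contradicts \eqref{nec}.
\end{proof}

To pass to the estimators we need an assumption on the bias. Let $\gamma>-1/2$ and $\psi(s)=(s^{-\gamma}-1)/\gamma$, read as $-\log s$ if $\gamma=0$. We assume that there are $\sigma_n>0$ and a continuous function $B$ on $(0,2]$, with $s^{\gamma+1/2}B(s)\to0$ as $s\downarrow0$, such that
\begin{equation}
\sup_{0<s\le2}s^{\gamma+1/2}\Big|\sqrt k\Big(\frac{Q(sp)-Q(p)}{\sigma_n}-\psi(s)\Big)-B(s)\Big|\to0. \tag{A.4}
\end{equation}
Necessarily $B(1)=0$. This is no more than what is assumed for independent data. It holds if $t\mapsto Q(1/t)$ is second-order extended regularly varying with a rate function $A$ for which $\sqrt kA(n/k)$ has a finite limit, and $B=0$ if that limit is zero (\cite{dHF}, Theorem 2.3.6).

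Suppose only that $F$ is in the max-domain of attraction of index $\gamma$. By Theorem B.2.18 of \cite{dHF} there is a scale function $a$ such that, for each $\varepsilon>0$ and all small $p$,
\[
|(Q(sp)-Q(p))/a(p)-\psi(s)|\le\varepsilon s^{-\gamma-\varepsilon},\qquad0<s\le2.
\]
Then (A.4) holds with $B=0$ for all sufficiently slowly growing $k$. Such sequences are admissible here, because Theorem \ref{T:main} puts no lower bound on the growth of $k$.

Put $y_i=Y_i/\sigma_n$ and $\zeta_n(s)=s^{-\gamma-1}e_n(s)-e_n(1)+B(s)$. Let $v_1<v_2<\dots<v_n$ be the ordered values of $U_t/p$.

\begin{lem}\label{L:order}
Let (A.1)--(A.4) hold, and put $\zeta_{n,i}=\sqrt k\,(y_i-\psi(i/k))$. Then
\begin{gather}
\max_{i\le n}|\log(kv_i/i)|=O_P(1),\qquad y_1=\psi(v_1)+o_P(k^\gamma), \label{o1}\\
\max_{i\le k}\,(i/k)^{\gamma+3/5}|\zeta_{n,i}|=O_P(1),\qquad
\max_{s_0k\le i\le k}|\zeta_{n,i}-\zeta_n(i/k)|=o_P(1)\quad\text{for each }s_0>0. \label{o2}
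\end{gather}
\end{lem}

\begin{proof}
Let $L\ge1$. By \eqref{max} on dyadic intervals and a union bound, with probability at least $1-CL^{-1/2}$ we have both $|S_n(v)|\le nv/2$ for all $v\ge L/n$ and $kv_1\ge1/L$. On this event, if $kv_i\ge L$ then $i/(kv_i)\in[1/2,3/2]$. If $kv_i<L$, then $i\le3L/2$. This proves the first statement.

With probability tending to one $v_{k+1}<2$. Also $\sqrt k\,(i/k-v_i)=e_n(v_i)$, and by Theorem \ref{T:main} with $\eta=2/5$ this is $O_P(1)(i/k)^{2/5}$, uniformly in $i\le k+1$. Since $X_{n,n-i+1}=Q(pv_i)$ almost surely, (A.4) gives, uniformly in $i\le k$,
\[
\sqrt k\,(y_i-\psi(v_i))=B(v_i)+o(1)v_i^{-\gamma-1/2}-e_n(1)+o_P(1).
\]
Here we used $\sqrt k\,\psi(v_{k+1})=e_n(1)+o_P(1)$ and $B(1)=0$. The case $i=1$ completes \eqref{o1}.

Finally, $\sqrt k\,(\psi(v_i)-\psi(i/k))=\tilde v_i^{-\gamma-1}e_n(v_i)$ for some $\tilde v_i$ between $v_i$ and $i/k$. Adding this to the last display proves \eqref{o2}, the second part by the asymptotic equicontinuity of $e_n$.
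\end{proof}

With $W$ as in Theorem \ref{T:main}, define for $a\le0$
\[
I_a=\int_0^1s^{\gamma-a}\big(s^{-\gamma-1}W(s)-W(1)+B(s)\big)\,ds,\qquad
\Lambda=\frac{1-r+\gamma}{r}\big((1-r)^2I_r-I_0\big).
\]

\begin{theo}\label{T:LME}
Let (A.1)--(A.4) hold with $\gamma>-1/2$, and let $r<0$. With probability tending to one, \eqref{LME} has exactly one solution. Along each regular subsequence,
\[
\sqrt k\begin{pmatrix}\hat\gamma-\gamma\\ \hat\sigma/\sigma_n-1\end{pmatrix}
\overset{D}{\to}\begin{pmatrix}\gamma I_0+\Lambda\\ I_0-\Lambda\end{pmatrix}.
\]
The limit is bivariate normal, and it is centered if $B=0$.
\end{theo}

\begin{proof}
As in \cite{Zhang}, we reduce \eqref{LME} to one monotone equation. For $g>-1/y_1$ put
\[
M(g)=\frac1k\sum_{i=1}^k\ell_g(y_i),\qquad w_i(g)=\frac{\ell_g(y_i)}{M(g)},\qquad H(g)=\frac1k\sum_{i=1}^ke^{rw_i(g)}.
\]
The solutions of \eqref{LME} correspond to the roots $\hat g$ of $H(g)=1/(1-r)$, through $\hat\sigma/\sigma_n=M(\hat g)$ and $\hat\gamma=\hat gM(\hat g)$.

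The function $M$ is decreasing. If $g<g'$, then $\ell_{g'}\circ\ell_g^{-1}$ is strictly concave and vanishes at $0$, so $\ell_{g'}(y)/\ell_g(y)$ is strictly decreasing in $y$. The differences $w_i(g)-w_i(g')$ therefore change sign once, from negative to positive as $y_i$ increases, and they sum to zero. Since $re^{rw_i(g')}$ increases with $y_i$, convexity gives
\[
H(g)-H(g')\ge\frac1k\sum_ire^{rw_i(g')}\big(w_i(g)-w_i(g')\big)>0.
\]
So $H$ is continuous and strictly decreasing, and there is at most one root.

Fix $z\in\mathbb R$. Let $g=\gamma+z/\sqrt k$, $s=i/k$ and $\Delta_i=\sqrt k\,(\ell_g(y_i)+\log s)$. Note that $\ell_\gamma(\psi(s))=-\log s$. By \eqref{o1} and $\gamma>-1/2$,
\[
1+gy_1=v_1^{-\gamma}(1+o_P(1)).
\]
Thus $g>-1/y_1$ with probability tending to one, and $0\le\ell_g(y_i)\le\ell_g(y_1)=O_P(\log k)$. (If $\gamma=0$, use $y_1=O_P(\log k)$ and $gy_1=o_P(1)$.) Hence
\begin{equation}
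\frac1k\sum_{i<k^{1/4}}|\Delta_i|=O_P(k^{-1/4}\log k). \label{d1}
\end{equation}

For $i\ge k^{1/4}$, \eqref{o2} gives $s^\gamma|y_i-\psi(s)|=O_P(k^{-1/20})$ uniformly. Therefore $1+g'y'=s^{-\gamma}(1+o_P(1))$, uniformly in such $i$ and in $(g',y')$ on the segment from $(\gamma,\psi(s))$ to $(g,y_i)$. On this segment
\begin{gather*}
\partial_y\ell=\frac1{1+g'y'}=s^\gamma(1+o_P(1)),\\
0\le-\partial_g\ell=\int_0^{y'}\frac{x\,dx}{(1+g'x)^2}\le\frac{y'\,\ell_{g'}(y')}{1+g'y'}=O_P(1)(1+s^\gamma)(1+|\log s|)^2.
\end{gather*}
At $(\gamma,\psi(s))$ the value of $-\partial_g\ell$ is $\kappa(s)=\int_s^1t^{\gamma-1}\psi(t)\,dt$. The mean value theorem and \eqref{o2} now yield, for each $s_0>0$,
\begin{equation}
\max_{i\ge k^{1/4}}s^{3/5}|\Delta_i|=O_P(1),\qquad
\max_{i\ge s_0k}|\Delta_i-s^\gamma\zeta_n(s)+z\kappa(s)|=o_P(1). \label{d2}
\end{equation}

Let $I_{a,n}$ and $\Lambda_n$ be defined like $I_a$ and $\Lambda$, with $e_n$ in place of $W$. Fubini's theorem gives $\int_0^1s^{-a}\kappa(s)\,ds=(1-a)^{-2}(1-a+\gamma)^{-1}$. The Riemann sums of $-\log s$ and $s^{-r}$ differ from their integrals by $O(k^{-1}\log k)$. Since $s^{-3/5}$ is integrable, \eqref{d1} and \eqref{d2} imply
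\begin{equation}
\sqrt k\,(M(g)-1)=I_{0,n}-\frac z{1+\gamma}+o_P(1). \label{Mexp}
\end{equation}
Next, $\sqrt k\,(w_i(g)+\log s)=\{\Delta_i+\sqrt k\,(M(g)-1)\log s\}/M(g)$, and $x\mapsto e^{rx}$ has a bounded derivative on $[0,\infty)$. The same bounds therefore allow us to linearize $H$. Using $\int_0^1s^{-r}\log s\,ds=-(1-r)^{-2}$, we find
\begin{align}
\sqrt k\Big(H(g)-\frac1{1-r}\Big)
&=r\Big\{I_{r,n}-\frac z{(1-r)^2(1-r+\gamma)}-\frac{I_{0,n}-z/(1+\gamma)}{(1-r)^2}\Big\}+o_P(1)\nonumber\\
&=\frac{r^2}{(1-r)^2(1-r+\gamma)}\Big(\Lambda_n-\frac z{1+\gamma}\Big)+o_P(1). \label{Hexp}
\end{align}
By monotonicity, \eqref{Mexp} and \eqref{Hexp} hold uniformly for bounded $z$. Since $\Lambda_n=O_P(1)$, a root exists with probability tending to one, and $\sqrt k\,(\hat g-\gamma)=(1+\gamma)\Lambda_n+o_P(1)$. Inserting this in \eqref{Mexp} gives
\[
\sqrt k\,(\hat\sigma/\sigma_n-1)=I_{0,n}-\Lambda_n+o_P(1),\qquad
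\sqrt k\,(\hat\gamma-\gamma)=\gamma I_{0,n}+\Lambda_n+o_P(1).
\]
Both $I_{0,n}$ and $\Lambda_n$ are continuous affine functionals of $s^{-2/5}e_n(s)$, so Theorem \ref{T:main} completes the proof.
\end{proof}

For sufficiently light tails the serial dependence disappears from the limit.

\begin{cor}\label{C:iid}
Let (A.1)--(A.3) hold, and suppose that for every $\varepsilon>0$
\begin{equation}
\bar F(u+\varepsilon)/\bar F(u)\to0\quad\text{as $u$ increases to the right endpoint of $F$.} \label{light}
\end{equation}
(This is automatic if the endpoint is finite.) Then $R_h=0$ for all $h\ne0$. Whenever these $R_h$ vanish, the whole sequence is regular, $W$ is a Brownian motion, and the limit in Theorem \ref{T:LME} has the same covariance matrix as for independent data, namely
\begin{equation}
\begin{pmatrix}\gamma^2+\beta&\gamma-\beta\\ \gamma-\beta&1+\gamma^2+\beta\end{pmatrix},
\qquad\beta=\frac{(1-r+\gamma)^2}{1-2r}. \label{iid}
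\end{equation}
\end{cor}

\begin{proof}
After a shift of time we may assume $c_0\ne0$. Put $\Pi(u)=\Prob(X_0>u\mid\cF_{-1})$. The distribution function of $c_0Z$ is uniformly continuous. Given $\vartheta>0$, there is thus $\varepsilon>0$ with $\Pi(u)\le\vartheta+\Pi(u+\varepsilon)$ for all $u$. For $h\ge1$ it follows that
\[
\Prob(X_{-h}>u,\ X_0>u)\le\vartheta\bar F(u)+\bar F(u+\varepsilon).
\]
With $u=Q(2p)$ this shows that $R_{\pm h}=0$. The covariance of $W$ is then $R_0(s,s')=s\wedge s'$.

For the covariance matrix we may take $B=0$. Put
\[
N_1=-\int_0^1(1+\log s)\,dW,\qquad
N_2=\frac{1-r+\gamma}r\Big\{\frac{(1-r)^2}r\int_0^1\Big(s^{-r}-\frac1{1-r}\Big)dW-N_1\Big\}.
\]
The variables $W(1),N_1,N_2$ are uncorrelated, with variances $1,1,\beta$. Integration by parts gives $I_0=N_1+\gamma W(1)/(1+\gamma)$ and $\Lambda=N_2-\gamma^2W(1)/(1+\gamma)$. The limit vector is therefore $(\gamma N_1+N_2,\ N_1-N_2+\gamma W(1))^T$, which gives \eqref{iid}.
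\end{proof}

\begin{rem}
In \cite{MH} the distribution is fitted to $|X_t|$. The implication (a)$\Rightarrow$(c) and Theorem \ref{T:LME} hold for $|X_t|$ too, with $F$, $Q$ and $U_t$ redefined accordingly. On $(u,\infty)$ with $u\ge0$, the conditional law of $|X_t|$ is the sum of those of $X_t$ and $-X_t$, so Lemma \ref{L:couple} carries over. In Lemma \ref{L:fidi} one writes $\one\{|X_t|>x\}=\one\{X_t>x\}+\one\{-X_t>x\}$. Nothing else changes.
\end{rem}

\section{Checking the conditions from the innovations}

Only (A.4) and the limits \eqref{Rh} refer to the process rather than to its innovations. We derive them from the law of $Z$ in two examples.

The first covers, among others, Gaussian, uniform, exponential, Laplace and logistic innovations. Under regularity assumptions on the tail, membership of the Gumbel domain and the absence of clusters go back to \cite{R86,DR91,KL}. We use exponential tilting, as in \cite{BKR,KL}, and need no assumption beyond log-concavity.

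\begin{ex}
Let $Z$ have a log-concave density $g$, and let $\sum|c_j|<\infty$ with infinitely many $c_j\ne0$. The density has bounded variation, so (A.2) holds with $q=1$. The tails are log-concave, so (A.3) holds as well. We show that \emph{$F$ is in the Gumbel domain and $R_h=0$ for $h\ne0$.}

The density $f$ of $X_0$ is log-concave. Put $\lambda=\sup\{\theta:\E e^{\theta X_0}<\infty\}\in(0,\infty]$.

\emph{The case $\lambda=\infty$.} Choose $\vartheta>0$ and an interval $[a,a+d]$ on which $g\ge\vartheta\sup g$. Let $\tau\ge1$ satisfy $\E e^{\tau Z}<\infty$. For $z\ge a+d$, unimodality gives $g\ge\vartheta g(z)$ on $[z-d,z]$, whence
\[
\E e^{\tau Z}\ge\vartheta(1-e^{-d})\,\tau^{-1}g(z)e^{\tau z}.
\]
For $z<a+d$ we have $g(z)e^{\tau z}\le\vartheta^{-1}g(a+d)e^{\tau(a+d)}$. The tilted density $g(z)e^{\tau z}/\E e^{\tau Z}$ is therefore at most $C\tau$, and its variance is at least $1/(12C^2\tau^2)$. The same bound on the variance holds for $\tau\le-1$.

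Let $f_\theta$ be the density proportional to $e^{\theta x}f(x)$, with mean $m_\theta$ and standard deviation $s_\theta$. Tilting preserves the independence of the summands, so
\[
\theta^2s_\theta^2\ge C^{-1}\#\{j:\theta|c_j|\ge1\}\to\infty\qquad(\theta\to\infty).
\]
A log-concave density with mean $0$ and variance $1$ lies between two positive absolute constants on a fixed neighborhood of $0$ (\cite{LV}, Section 5). By concavity its logarithm is Lipschitz, with an absolute constant, on a smaller neighborhood. Applied to $f_\theta$, this gives
\[
\frac{f(m_\theta+x/\theta)}{f(m_\theta)}=e^{-x}\,\frac{f_\theta(m_\theta+x/\theta)}{f_\theta(m_\theta)}\to e^{-x}
\]
locally uniformly. By log-concavity the left side is eventually at most $e^{-x/2}$ for all $x\ge1$. Hence $\bar F(m_\theta+x/\theta)/\bar F(m_\theta)\to e^{-x}$. Since $m_\theta$ increases continuously to the right endpoint, $F$ is in the Gumbel domain. Since $1/\theta\to0$, \eqref{light} holds and Corollary \ref{C:iid} applies.

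\emph{The case $\lambda<\infty$.} The hazard rate of $F$ increases to $\lambda$. Thus $\bar F(u+x)/\bar F(u)\to e^{-\lambda x}$, and $F$ is again in the Gumbel domain.

By log-concavity, $\{\tau:\E e^{\tau Z}<\infty\}$ is an open interval containing $0$. All $\lambda c_j$ lie in its closure. Call a coefficient $c$ critical if $\lambda c$ is an endpoint of this interval. By the definition of $\lambda$, the set of $j$ with $c_j$ critical is finite and non-empty.

Let $h\ge1$. The coefficients of $S=(X_0+X_h)/2$ are $(c_j+c_{j+h})/2$, with $c_j=0$ for $j<0$. Such a coefficient is critical only if $c_j=c_{j+h}$ and both are critical, and this excludes the last critical index of $X_0$. Let $M$ be the sum of the terms of $S$ with critical coefficients. Then $S=M+S'$ and $X_0=M+X'$, where $M$ is independent of $(S',X')$,
\[
\E e^{\theta S'}<\infty\ \text{ for some }\theta>\lambda,\qquad\E e^{\lambda X'}=\infty.
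\]
If $M=0$, then $\Prob(S>u)=O(e^{-\theta u})=o(\bar F(u))$. Otherwise the hazard rate of $M$ increases to $\lambda$, so $\Prob(M>u-x)/\Prob(M>u)$ is at most $1\vee e^{\lambda x}$ and tends to $e^{\lambda x}$. It follows that $\Prob(S>u)\le C\Prob(M>u)$, while $\bar F(u)/\Prob(M>u)\to\infty$ by Fatou's lemma. In both cases $\Prob(X_0>u,X_h>u)\le\Prob(S>u)=o(\bar F(u))$, so $R_{\pm h}=0$.

Thus $e_n$ converges in weighted norm to Brownian motion for every intermediate sequence. For all sufficiently slowly growing $k$, the likelihood moment estimators are asymptotically normal with mean zero and covariance \eqref{iid}, where $\gamma=0$. For Gaussian innovations $F$ is normal and $A(t)\sim-1/(2\log t)$, so this holds whenever $k\to\infty$ and $k=o(\log^2n)$. \hfill$\triangle$
\end{ex}

The second example returns to the setting of \cite{MH}. We do not claim that second-order extended regular variation passes from $Z$ to $X_0$. What Theorem \ref{T:LME} needs is (A.4), and this follows without differentiability of the tails.

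\begin{ex}
Let (A.1)--(A.3) hold. Suppose that, for some $\alpha=1/\gamma>0$ and $0<\tau<\alpha\wedge2$,
\[
\Prob(\pm Z>x)=a_\pm x^{-\alpha}+b_\pm x^{-\alpha-1}+O(x^{-\alpha-\tau}).
\]
Put $w_j=a_\pm|c_j|^\alpha$ and $w_j'=b_\pm|c_j|^{\alpha+1}$, the sign being that of $c_j$, and assume $w=\sum w_j>0$. Then (A.3) forces $2q\le\alpha$. We show that \emph{(A.4) holds with $B=0$ whenever $k=o(n^{2\tau/(2\tau+\alpha)})$.}

Let $\xi_j=c_jZ_{-j}$, $X^*=\sum|\xi_j|$ and $X_j^*=X^*-|\xi_j|$. Since $q<\alpha$ and $q\le1$, the tail theory of regularly varying moving averages \cite{DR85,KS} gives $\Prob(X^*>x)=O(x^{-\alpha})$ and, along the whole sequence,
\[
R_h(s,s')=\frac1w\sum_{j\ge0}(sw_j\wedge s'w_{j+h})\,\one\{c_jc_{j+h}>0\},\qquad h\ge0,
\]
with $R_{-h}(s,s')=R_h(s',s)$.

We use the stopping argument of Hoffmann-J{\o}rgensen's inequality. Let $\nu$ be the first index at which the partial sums of $|\xi_j|$ exceed $x/4$. If $\nu<\infty$ and $X_\nu^*>x/2$, the later terms also add up to more than $x/4$. This has probability at most $\Prob(X^*>x/4)^2$. On $\{X_0>x\}$ we have $\nu<\infty$, and at most one $j$ satisfies $X_j^*\le x/2$. Therefore
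\[
\bar F(x)=\sum_j\Prob\big(\xi_j>x-(X_0-\xi_j),\ X_j^*\le x/2\big)+O(x^{-2\alpha}).
\]
For large $x$, Taylor's formula gives, uniformly in $j$ and in $|y|\le x/2$,
\[
\Prob(\xi_j>x-y)=w_jx^{-\alpha}+\big(w_j'+\alpha w_jy\,\one\{\tau>1\}\big)x^{-\alpha-1}
+O\big(|c_j|^\alpha(1+|y|^\tau)x^{-\alpha-\tau}\big).
\]
Insert $y=X_0-\xi_j$ and take expectations on $\{X_j^*\le x/2\}$. Since $\E(X^*)^\tau<\infty$, removing this restriction from the main terms costs $O(|c_j|^\alpha x^{-\alpha-\tau})$. Summation gives $\bar F(x)=wx^{-\alpha}+w'x^{-\alpha-1}+O(x^{-\alpha-\tau})$ for some $w'$. Raising this to the power $-\gamma$ and putting $x=Q(s)$, we obtain, for some constant $x_0$,
\[
Q(s)=w^\gamma s^{-\gamma}+x_0+O(s^{-\gamma+\gamma\tau}).
\]
The constant $x_0$ cancels in (A.4). With $\sigma_n=\gamma(w/p)^\gamma$ and $B=0$, the supremum there is $O(\sqrt k\,p^{\gamma\tau})$, which proves the claim.

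For instance, let $Z$ be Pareto with $\alpha>2$. Example 1 of \cite{MH} takes non-negative, geometrically decaying coefficients, subject to two non-degeneracy conditions. Unless only one coefficient is non-zero, it uses $k=n^{2\theta/(2+\alpha)}$ with $\theta<1$. Theorem \ref{T:LME} applies to every summable filter with at least one positive coefficient, and to every intermediate sequence with $k=O(n^{4\theta/(4+\alpha)})$ for some $\theta<1$. \hfill$\triangle$
\end{ex}

\end{document}
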